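\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Restoring Exchangeability under Arbitrary Distribution Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether conformal inference can be made valid on a shifting data stream without reacting to past errors. We show that it can, for all conformal methods at once, by changing only which past observations are used for training. If $n$ training points are sampled at harmonically distributed lags, then the test point at a uniformly random time in a stream of length $T$ is indistinguishable from a held-out member of the sample, up to total variation $(1+o(1))\Psi(D)/\log(T/n)$. Here $D$ is the Kullback--Leibler divergence, per observation, between the stream and a random shuffle of itself, and $\Psi(D)\le D+\pi\sqrt{D/2}$ is an explicit function. The quantity $D$ never exceeds $\log T$, and it stays bounded under standard models of mean, volatility, label and concept shift, however fast or adversarial the changes are. We prove that the bound is asymptotically minimax, constant included, among all rules for selecting training data, even rules that inspect the whole stream. Windows of random length are quadratically worse. The result also has a combinatorial form: for any dataset and any conformal method with $n=T^{o(1)}$, coverage falls short by $\epsilon$ on at most a $(T!)^{-\epsilon+o(1)}$ fraction of the orders in which the data could arrive.
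\end{abstract}

\section{Introduction}

Suppose that observations $Z_t=(X_t,Y_t)$, $1\le t\le T$, arrive one at a time, and that before each $Y_t$ is revealed we must report a set that is likely to contain it. For exchangeable data this problem is well understood. Conformal inference turns any fitted model into sets with marginal coverage \citep{Vovk2005}. The same symmetry gives coverage conditional on the training set \citep{Vovk2012} or on groups of covariates \citep{GCC2025}, as well as guarantees for the jackknife+ \citep{Barber2021} and for risks other than miscoverage \citep{CRC2024}. All of these guarantees can fail when the distribution changes over time.

The literature has responded in two ways. The first is to show that little is lost when the stream is close to exchangeable, for instance because it drifts slowly \citep{Barber2023,Liang2026} or is stationary and mixing \citep{Oliveira2024,BP2025}. The second is to give up symmetry and use feedback. Adaptive conformal inference \citep{GC2021}, its dynamically-tuned version \citep{GC2024}, and related methods \citep{Zaffran2022,Bastani2022,Bhatnagar2023} adjust their sets according to their own record of errors.

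Feedback copes with arbitrary shifts, but a controller enforces only the guarantees it was built for. It can also reach its target frequency by offsetting sets that are too small with sets that are too large. \citet{GC2024} take up this concern, which was raised by \citet{Bastani2022}. They prove that their method tracks the correct level when that level moves slowly, and they give empirical evidence that it does more than react. Their discussion leaves a basic question open. When the shifts are large and fast, is reacting to errors the only source of validity?

In this article we show that it is not, because exchangeability itself can be recovered. We draw the training set from the past at random lags, without looking at the data, and run any conformal method on it at its nominal level. Over a uniformly random test time, the training set and the test point are then exchangeable up to a total variation error of
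\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{\Psi(D)}{\log(T/n)},\qquad\text{where}\qquad
\Psi(D):=\inf_{0<\lambda<1}\frac{D-\log\cos(\pi\lambda/2)}{\lambda}.
\end{equation}
The quantity $D$ measures how much the values of the observations reveal about their order of arrival. It need not be small, and bounding it places no limit on the speed of the shifts. The error vanishes whenever $D=o(\log(T/n))$, while the most extreme stream, a sorted one, has $D\sim\log T$. We also prove that no rule for choosing training data can bring the test point closer to a held-out point, in the worst case, than \eqref{eq:headline}. The sampling weights come from recent work on forecast calibration by \citet{FM2026}; Section \ref{sec:prior} describes what we take from that work and what is new.

\section{Methodology}

\subsection{Conformal inference}

Observations take values in a standard Borel space $\cZ$. A \emph{procedure} is a possibly randomized map $\mathcal C$ that takes a training sample $B\in\cZ^n$ and a covariate $x$ and returns a set $\mathcal C(B,x)$. We call it \emph{$[\alpha_-,\alpha_+]$-valid} if
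\[
\alpha_-\le\PP\big(Y_{n+1}\notin\mathcal C((Z_1,\dots,Z_n),X_{n+1})\big)\le\alpha_+
\]
whenever $Z_1,\dots,Z_{n+1}$ are exchangeable. Full conformal inference is $[0,\alpha]$-valid, its smoothed version is $[\alpha,\alpha]$-valid \citep{Vovk2005}, and the jackknife+ is $[0,2\alpha]$-valid \citep{Barber2021}. We impose no stability or complexity conditions on procedures.

Our results apply equally to a stream of scores $Z_t=S_t(X_t,Y_t)$, where $S_t$ may be refit at every step on all earlier data. In that case \emph{split conformal inference} reports $\{y:S_t(X_t,y)\le\hat q\}$, where $\hat q$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest entry of $B$, or $\infty$ if this rank exceeds $n$.

\subsection{Adaptive conformal inference}

Let $\hat C_t$ be the set reported at time $t$ and let $\err_t:=\one\{Y_t\notin\hat C_t\}$. Adaptive conformal inference (ACI) runs a procedure at a working level $\alpha_t$, which it updates by
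\[
\alpha_{t+1}=\alpha_t+\gamma(\alpha-\err_t).
\]
The update telescopes, so the error frequency up to time $T$ is $\alpha+O(1/(\gamma T))$ on every sequence. The dynamically-tuned version chooses among copies of ACI whose step-sizes span a range of time scales.

The telescoping argument uses almost nothing about the underlying procedure. For this reason it cannot pass on any of that procedure's other properties, such as conditional coverage or small sets. We will also randomize over time scales, but we will do so when choosing the training data, and leave the level alone.

\subsection{Harmonic sampling}

Fix integers $w>n$ and $K\ge2$. Divide time into blocks of length $w$, and write $Z_{b,u}:=Z_{(b-1)w+u}$ for the observation with offset $u\in[w]:=\{1,\dots,w\}$ in block $b$. For $1\le s<K$ put
\begin{equation}\label{eq:weights}
a_s:=\int_0^1\!\!\int_0^1\frac{dx\,dy}{s+x-y},\qquad
k_s:=\Big(1-\frac sK\Big)a_s,\qquad p_s:=\frac{k_s}{\log K}.
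\end{equation}
Here $a_s=(s+1)\log(s+1)-2s\log s+(s-1)\log(s-1)$, which is approximately $1/s$. Summing this second difference twice gives $\sum_s(K-s)a_s=K\log K$, so $p$ is a probability distribution.

\begin{algorithm}[ht]
\KwData{Procedure $\mathcal C$, sample size $n$, block length $w$, lag range $K$.}
\For{each time $t=(b-1)w+u$ with $b>2K$}{
Draw lags $H,H_1,\dots,H_n$ independently from $p$\;
Draw offsets $U_1,\dots,U_n$ without replacement from $[w]\setminus\{u\}$\;
Set the anchor $c_t:=b-H$\;
Set the training sample $B_t:=(Z_{c_t-H_i,\,U_i})_{1\le i\le n}$\;
Output $\hat C_t:=\mathcal C(B_t,X_t)$\;
}
\caption{Harmonic sampling.}\label{alg}
\end{algorithm}

Algorithm \ref{alg} steps back by one delay, which is shared by the whole sample, and then steps back again by an independent lag for each training point. For the analysis we draw one more lag $H_0\sim p$ and define the \emph{holdout point} $Z'_t:=Z_{c_t-H_0,\,u}$. All randomness used at time $t$ is independent of $Z_1,\dots,Z_t$ and of earlier draws. Later data may depend on earlier predictions.

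The shared delay is the essential feature. Seen from a fixed anchor, the training points follow a harmonic average over the past, and the test point follows the mirror image of that average over the future. The difference between the two is a discrete Hilbert transform divided by $\log K$. The Hilbert transform of a bounded sequence can be large at a few anchors, but it is of constant order at most of them, however wildly the sequence oscillates.

\subsection{Comparison to existing methods}\label{sec:prior}

\citet{Barber2023} also use weights that do not depend on the data. They bound the loss of coverage by a weighted sum of total variation distances, which need not be small if the distribution keeps changing by a constant amount. \citet{Liang2026} obtain minimax rates for the coverage at individual times, for independent data with few change points or limited cumulative drift. Our guarantees are averaged over time, and in exchange they need neither independence nor slow drift.

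Random time scales have been used to forecast arbitrary sequences. \citet{Drucker2013} and \citet{QV2019} predict the mean of a future window of random length with error of order $1/\sqrt{\log T}$. \citet{Peng2025} and \citet{FGMS2025} use averages at many scales to produce calibrated forecasts in high dimensions.

The closest work is that of \citet{FM2026}. The use of harmonic weights for calibration, and the observation that they lead to the discrete Hilbert transform, are theirs. The preprint \citet{Sharp2027} obtains sharp constants for calibration from classical properties of this transform. If $\cZ$ is finite, sampling from a calibrated forecast already gives approximate exchangeability, with an error governed by $\log|\cZ|$. That route is closed for continuous data, since an average of past observations is typically at total variation distance one from an average of future ones.

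We therefore compare the laws of finite samples directly, through an inequality for random permutations. This handles arbitrary spaces and arbitrary dependence, and it replaces the alphabet size by the information in the order of the stream. To our knowledge, this inequality, the resulting exchangeability theorem, and the identification of $\Psi$ as the exact minimax value are new.

\section{Coverage properties of harmonic sampling}

We first prove a finite-sample bound on the distance to exchangeability over any interval and derive its consequences for coverage. We then pass to the whole stream and show that the bound cannot be improved. The proofs are in the Appendix.

\subsection{Approximate exchangeability}\label{sec:exch}

For an interval $I$, let $P_I$ be the law of $(Z_t)_{t\in I}$ and let $P_I^\circ$ be the law of the same observations after a uniformly random shuffle. The \emph{order information} of the stream on $I$ is
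\[
\kappa_I:=\KL(P_I\,\|\,P_I^\circ).
\]
It vanishes exactly when the observations are exchangeable. We will use the following standard facts.

\begin{lemma}\label{lem:kappa}
We have $\kappa_I\le\log(|I|!)$, and $\kappa_I\le\KL(P_I\|Q)$ for every exchangeable law $Q$. If $I'\subseteq I$, then $\kappa_{I'}\le\kappa_I$. If the stream is adapted to a filtration $(\mathcal F_t)$, then for every distribution $\mu$ on $\cZ$,
\begin{equation}\label{eq:chain}
\kappa_I\le\sum_{t\in I}\E\,\KL\big(\PP(Z_t\in\cdot\mid\mathcal F_{t-1})\,\|\,\mu\big).
\end{equation}
\end{lemma}

The distribution $\mu$ appears only in the analysis and need not be known. Now let $\Lambda(\lambda):=-\log\cos(\pi\lambda/2)$. Our analytic tool is a discrete, finite-range version of Zygmund's exponential inequality for conjugate functions \citep[Chapter VII]{Zygmund1959}. The weights \eqref{eq:weights} were chosen so that it holds with no loss in the constant.

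\begin{lemma}\label{lem:hilbert}
Let $(h_b)_{b\in\mathbb Z}$ be an $M$-periodic sequence in $[0,1]$, and put $g_b:=\sum_{s=1}^{K-1}k_s(h_{b-s}-h_{b+s})$. Then, for $|\lambda|<1$,
\[
\frac1M\sum_{b=1}^Me^{\lambda g_b}\le e^{\Lambda(\lambda)}.
\]
\end{lemma}

From here through Section \ref{sec:short}, $I$ is a union of $M$ consecutive blocks, all later than block $2K$, and $\tau$ is an independent uniform time in $I$. Given measurable functions $\phi_c:\cZ^n\times\cZ\to[0,1]$, one for each anchor $c$, define
\[
\Delta_I:=\frac1{|I|}\sum_{t\in I}\E_*\big[\phi_{c_t}(B_t,Z_t)-\phi_{c_t}(B_t,Z'_t)\big],
\]
where $\E_*$ averages over the draws with the data held fixed. One may think of $\Delta_I$ as the test error of a procedure minus its holdout error. The next result shows that very few orderings of the data make it large.

\begin{proposition}\label{prop:perm}
Let $N:=M(w-n)$. There is a function $\widetilde\Delta$ of $(Z_t)_{t\in I}$ with $|\Delta_I-\widetilde\Delta|\le4K/M$ such that, for every exchangeable law $Q$ on $\cZ^I$ and every $0<\lambda<1$,
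\[
\log\E_Q\exp\big(\lambda N(\log K)\,|\widetilde\Delta|\big)\le N\Lambda(\lambda)+M\log(e\sqrt w).
\]
\end{proposition}

The important feature is the factor $\log K$. Deviations are penalized at speed $N\log K$, whereas the usual large deviation speed is $N$. This allows us to change measure to streams whose divergence from exchangeability grows linearly, or even somewhat faster.

\begin{theorem}\label{thm:main}
For every data stream, the $n+1$ entries of $(B_\tau,Z'_\tau)$ are exchangeable given $c_\tau$, and
\[
\TV\big((c_\tau,B_\tau,Z_\tau),\,(c_\tau,B_\tau,Z'_\tau)\big)\le\epsilon_I,
\]
where
\[
\epsilon_I:=\frac{\Psi(d_I)}{\log K}+\frac{4K}{M},\qquad
d_I:=\frac{w}{w-n}\cdot\frac{\kappa_I}{|I|}+\frac{\log(e\sqrt w)}{w-n}.
\]
More strongly, $\E|\Delta_I|\le\epsilon_I$ for every choice of $(\phi_c)$. The function $\Psi$ is nondecreasing and concave, and
\begin{equation}\label{eq:psi}
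\max\big\{d,\,\pi\sqrt{d/2}\big\}\le\Psi(d)\le d+\pi\sqrt{d/2}.
\end{equation}
\end{theorem}

When $w$ is much larger than $n$, the value $d_I$ is essentially the order information per observation. The bound is local, in that it holds on every interval and involves only the law of the data in that interval. The user chooses $K$ according to the interval length of interest, and needs no knowledge of the shifts.

\subsection{Bounds on the short-term coverage}\label{sec:short}

Our first consequence concerns the realized frequency of errors.

\begin{corollary}\label{cor:freq}
If Algorithm \ref{alg} is run with an $[\alpha_-,\alpha_+]$-valid procedure, then
\[
\E\,\operatorname{dist}\Big(\frac1{|I|}\sum_{t\in I}\err_t,\ [\alpha_-,\alpha_+]\Big)\le\epsilon_I+\frac1{2\sqrt{|I|}}.
\]
\end{corollary}

Other guarantees transfer in the same way. For example, suppose that a procedure satisfies $\E[f(X)(\err-\alpha)]=0$ on exchangeable data for a class of functions $f$ with values in $[0,1]$. Since $f(X)(\err-\alpha)$ lies in an interval of length one, Theorem \ref{thm:main} gives $|\E[f(X_\tau)(\err_\tau-\alpha)]|\le\epsilon_I$ for all these $f$.

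We now return to the concern about cancellation. \citet{GC2024} examine it empirically by conditioning on the working level of their method. Here we can condition on the whole calibration sample, and thus in particular on the threshold.

\begin{corollary}\label{cor:cond}
Suppose that $w\ge2n$ and that Algorithm \ref{alg} is run with split conformal inference on a stream of almost surely distinct scores. Then
\[
\E\,\big|\PP(Y_\tau\notin\hat C_\tau\mid c_\tau,B_\tau)-\alpha\big|\le\epsilon_I+\frac2{\sqrt n}.
\]
\end{corollary}

Guarantees on the quality of the predictions transfer too. Let $\ell(f,z)\in[0,1]$ be any loss, such as a bounded interval score, and let $\mathcal G$ be a countable class of predictors. Write $\hat Q_c:=\frac1w\sum_{s,u}p_s\delta_{Z_{c-s,u}}$ for the harmonic average of the data before anchor $c$.

\begin{corollary}\label{cor:risk}
Suppose that a learning algorithm $\mathcal A$, given $n$ i.i.d.\ points from any distribution, has expected excess risk at most $\beta_n$ relative to $\mathcal G$. Then
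\[
\E\,\ell(\mathcal A(B_\tau),Z_\tau)\le\E\inf_{f\in\mathcal G}\int\ell(f,z)\,d\hat Q_{c_\tau}(z)+\beta_n+\epsilon_I+\frac{n(n+1)}{2w}.
\]
The first term on the right is at most $\E\inf_{f\in\mathcal G}|I|^{-1}\sum_{t\in I}\ell(f,Z_t)+2K/M$.
\end{corollary}

\subsection{Bounds on the long-term coverage}\label{sec:long}

To compare harmonic sampling with its competitors we need a general definition. A \emph{selection rule} is a randomized map from the whole stream $(Z_1,\dots,Z_T)$ to a test time $\tau$ and distinct indices $i_0,\dots,i_n<\tau$. We require that, given the stream, $\tau$ is uniform on $\{n+2,\dots,T\}$ and the vector $(i_0,\dots,i_n)$ is exchangeable. Any method of choosing $n+1$ past points at each time qualifies once they are put in random order. With $B:=(Z_{i_1},\dots,Z_{i_n})$, the \emph{discrepancy} of a rule $\mathcal R$ on a stream with law $P$ is
\[
\delta(\mathcal R,P):=\TV\big((B,Z_\tau),\,(B,Z_{i_0})\big).
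\]
This is the largest gap between expected test error and expected holdout error, over all algorithms and all losses in $[0,1]$. Let $\mathcal P_T(D)$ be the set of laws with $\kappa_{[T]}\le TD$, and put
\[
L:=\log(T/n),\qquad w:=\lceil nL\rceil,\qquad K:=\lfloor T/(wL^2)\rfloor.
\]
The \emph{harmonic rule} $\mathcal R_{\mathrm h}$ uses Algorithm \ref{alg} with these parameters, and with holdout point $Z'_\tau$. In the first $2K$ blocks and in any final incomplete block, it takes the latest $n+1$ points in random order.

\begin{theorem}\label{thm:long}
\begin{enumerate}
\item[(a)] Fix $d_0>0$. As $L\to\infty$, uniformly over $D\ge d_0$,
\[
\sup_{P\in\mathcal P_T(D)}\delta(\mathcal R_{\mathrm h},P)\le(1+o(1))\frac{\Psi(D)}{L}.
\]
\item[(b)] Fix $\epsilon\in(0,1)$ and let $T\to\infty$ with $\log n=o(\log T)$. Uniformly over all lists of $T$ data points and all $\phi:\cZ^{n+1}\to[0,1]$, the harmonic rule has
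\begin{equation}\label{eq:bad}
\big|\E_*[\phi(B,Z_\tau)-\phi(B,Z_{i_0})]\big|>\epsilon
\end{equation}
on at most a $(T!)^{-\epsilon+o(1)}$ fraction of the orderings of the list. If $\cZ$ is infinite and $n\to\infty$, no selection rule achieves a better exponent.
\end{enumerate}
\end{theorem}

Part (b) involves no model for the data. Taking $\phi$ to be the probability of miscoverage, it says that an adversary who wants to lower the coverage of a valid procedure by $\epsilon$ must control a fraction $\epsilon$ of the $\log_2(T!)$ bits that specify the order of arrival.

\subsection{Optimality of harmonic sampling}\label{sec:opt}

One might hope to do better by looking at the data, for example by detecting change points or by choosing training points that resemble the test point. Our second main result shows that in the worst case this gains nothing, even in the constant. In this section $\cZ$ is uncountable.

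\begin{theorem}\label{thm:lower}
Fix $d_0>0$ and let $L\to\infty$ with $n\ge L^3$. Then, uniformly over $D\in[d_0,L]$,
\[
\inf_{\mathcal R}\ \sup_{P\in\mathcal P_T(D)}\delta(\mathcal R,P)=(1+o(1))\frac{\Psi(D)}{\log(T/n)}.
\]
The same holds if the supremum is restricted to streams of independent observations.
\end{theorem}

Thus, in this regime, the discrepancy can be made to vanish if and only if $D=o(\log(T/n))$, and a single rule is optimal for all $D$.

A discrepancy $\delta$ has real consequences. By the triangle inequality, $(B,Z_{i_0},Z_\tau)$ is at distance at least $\delta/2$ from every exchangeable law. Moreover, let $\phi$ attain the discrepancy and let $\alpha\le1/2$. The randomized set that excludes $z$ with probability $\alpha(1+\phi(B,z)-\phi(B,Z_{i_0}))$ has miscoverage exactly $\alpha$ on exchangeable data, and miscoverage $\alpha(1+\delta)$ on the stream.

Finally, we consider the usual way of choosing training data. A \emph{window rule} picks an interval of past times, independently of the data, and samples $i_0,\dots,i_n$ from it uniformly without replacement. Both the length and the position of the interval may be random.

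\begin{proposition}\label{prop:window}
Fix $D>0$ and suppose that $n/\log T\to\infty$. For all large $T$, every window rule $\mathcal R$ satisfies
\[
\sup_{P\in\mathcal P_T(D)}\delta(\mathcal R,P)\ge\frac1{50}\sqrt{\frac D{\log T}}.
\]
\end{proposition}

\section{Examples}

\subsection{Streams with bounded order information}

Inequality \eqref{eq:chain} makes $D_I:=\kappa_I/|I|$ easy to bound. The first two examples below are modelled on the experiments of \citet{GC2024}.

\begin{itemize}
\item \textit{Mean shifts.} Let $Z_t\mid\mathcal F_{t-1}\sim\mathcal N(m_t,1)$, where the means are arbitrary subject to $|I|^{-1}\sum_{t\in I}\E m_t^2\le v$. Taking $\mu=\mathcal N(0,1+v)$ gives $D_I\le\frac12\log(1+v)$.
\item \textit{Volatility shifts.} Let $Z_t\mid\mathcal F_{t-1}\sim\mathcal N(0,\sigma_t^2)$, with $\sigma_t\in[\sigma_-,\sigma_+]$ arbitrary. Taking $\mu=\mathcal N(0,\sigma_+^2)$ gives $D_I\le\log(\sigma_+/\sigma_-)$.
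\item \textit{Label and concept shifts.} Let the response take $m$ values and let the covariates have any dimension. Suppose that, given the past, either the law of $X_t$ given $Y_t$ is fixed or the law of $X_t$ is fixed. In both cases, taking $\mu$ to have uniformly random labels gives $D_I\le\log m$.
\item \textit{Smoothed adversaries.} If each observation has a conditional density at most $1/\sigma$ with respect to an unknown $\mu$, as in the model of \citet{HRS2021}, then $D_I\le\log(1/\sigma)$. This covers every sequence of scores that has been rounded to $1/\sigma$ possible values.
\item \textit{Stationary processes.} Taking $\mu$ to be the marginal law shows that $D_I$ is at most the mutual information between one observation and its past. No mixing rate is needed.
\end{itemize}

In the first four examples the distribution may change by a constant amount at every step, and in response to earlier predictions.

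\subsection{Limitations}

The rate is logarithmic, so the bounds are informative only for long streams. For instance, with $d_I=0.05$ and $K=10^4$, the leading term of $\epsilon_I$ lies between $0.05$ and $0.06$. A user who needs only the marginal error frequency will obtain it much faster from ACI. Theorem \ref{thm:lower} shows that the slow rate is the exact price of serving every procedure at once. Our guarantees also average over the test time, and say nothing about a single prespecified step. We have not evaluated the method empirically.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:exch}}

\subsubsection{Proof of Lemma \ref{lem:kappa}}

\begin{proof}
The first bound follows from $P_I\le|I|!\,P_I^\circ$. Let $Q$ be exchangeable with $\KL(P_I\|Q)<\infty$. Then $P_I^\circ$ has a permutation-invariant density $f$ with respect to $Q$. Hence $f$ has the same distribution under $P_I$ as under $P_I^\circ$, and
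\[
\KL(P_I\|Q)=\kappa_I+\E_{P_I}\log f=\kappa_I+\KL(P_I^\circ\|Q)\ge\kappa_I.
\]
The marginal of $P_I^\circ$ on $I'$ is exchangeable, so this bound and the data processing inequality give $\kappa_{I'}\le\kappa_I$. For \eqref{eq:chain}, take $Q=\mu^{\otimes I}$, apply the chain rule, and use convexity of the divergence to refine the conditioning to $\mathcal F_{t-1}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:hilbert}}

\begin{proof}
Replacing $h$ by $1-h$ if necessary, we may assume that $\lambda>0$. We apply Zygmund's device of exponentiating an analytic function on each window of length $K$, and then average over the windows.

Put $v_b:=h_b-1/2$ and $v(y):=v_{\lfloor y\rfloor}$. For an integer $j$ let $A_j:=[j,j+K)$, and for $\operatorname{Im}\zeta>0$ define
\[
F_j(\zeta):=\int_{A_j}\frac{v(y)}{\zeta-y}\,dy=\sum_{b=j}^{j+K-1}v_b\big[\log(\zeta-b)-\log(\zeta-b-1)\big].
\]
This function is analytic. It extends continuously to each real non-integer $x$, where its value is $G_j(x)-i\pi v(x)\one\{x\in A_j\}$, with
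\[
G_j(x):=\sum_{b=j}^{j+K-1}v_b\log\Big|\frac{x-b}{x-b-1}\Big|.
\]
Consider $W:=e^{\lambda F_j}-1-\lambda F_j$. At infinity $F_j=O(|\zeta|^{-1})$, so $W=O(|\zeta|^{-2})$. Near an integer $b$ we have $F_j=\theta\log(\zeta-b)+O(1)$ for some $\theta\in[-1,1]$, so $W=O(|\zeta-b|^{-\lambda})$. Since $\lambda<1$, Cauchy's theorem on a large half-disc, indented at the integers, gives $\int_{\mathbb R}W(x)\,dx=0$.

Outside $A_j$ the function $F_j$ is real, and so $W\ge0$. The real part of $\int_{A_j}W$ is therefore nonpositive. As $\cos(\pi\lambda v)\ge\cos(\pi\lambda/2)$, this yields
\[
\cos(\pi\lambda/2)\int_{A_j}e^{\lambda G_j}\le K+\lambda\int_{A_j}G_j.
\]
For an integer $b\in A_j$ let $G_{j,b}:=\int_b^{b+1}G_j$. Jensen's inequality on each unit interval gives
\begin{equation}\label{eq:onewindow}
\cos(\pi\lambda/2)\sum_{b\in A_j}e^{\lambda G_{j,b}}\le K+\lambda\sum_{b\in A_j}G_{j,b}.
\end{equation}
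By \eqref{eq:weights} and the identity $\int_0^1\log\frac x{1-x}\,dx=0$,
\[
G_{j,b}=\sum_{c\in A_j,\ c\ne b}\sgn(b-c)\,a_{|b-c|}\,v_c.
\]
Two integers at distance $s<K$ lie together in exactly $K-s$ windows. Hence the average of $G_{j,b}$ over the $K$ windows that contain $b$ is $\sum_sk_s(v_{b-s}-v_{b+s})=g_b$.

Sum \eqref{eq:onewindow} over $j\in[M]$, regroup the terms by $b$ using $G_{j+M,b+M}=G_{j,b}$, and apply Jensen's inequality to the average over windows. We obtain
\[
\cos(\pi\lambda/2)\,K\sum_{b=1}^Me^{\lambda g_b}\le MK+\lambda K\sum_{b=1}^Mg_b.
\]
The last sum is zero by periodicity.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:perm}}

\begin{proof}
Let $J$ be the set of blocks in $I$. Define $\widetilde\Delta$ in the same way as $\Delta_I$, except that every block index, including the anchor, is reduced modulo $M$ so that it lies in $J$. Only terms from the first $2K$ blocks of $J$ change, and each term lies in $[-1,1]$. Thus $|\Delta_I-\widetilde\Delta|\le4K/M$.

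When the test time $(b,u)$ is uniform on $J\times[w]$, the vector $(u,U_1,\dots,U_n)$ is a uniform sample without replacement from $[w]$. We may therefore draw $U=(U_1,\dots,U_n)$ first, and then draw $u$ from the $w-n$ remaining offsets. Write $\widetilde\Delta=\E_U\widetilde\Delta_U$ accordingly. For fixed $U$ and $x\in\cZ$, put
\[
h_c(x):=\E_{H_1,\dots,H_n}\,\phi_c\big((Z_{c-H_i,U_i})_{i\le n},\,x\big),\qquad
g_b(x):=\sum_sk_s\big(h_{b-s}(x)-h_{b+s}(x)\big).
\]
These functions are $M$-periodic in the block index, and they depend only on the observations whose offsets are in $U$. Since the reduced anchor is uniform on $J$,
\[
N\widetilde\Delta_U=\sum_{u\notin U}\sum_sp_s\Big[\sum_{b\in J}h_{b-s}(Z_{b,u})-\sum_{c\in J}h_c(Z_{c-s,u})\Big]
=\frac1{\log K}\sum_{b\in J}\sum_{u\notin U}g_b(Z_{b,u}).
\]

An exchangeable law is unchanged by a random shuffle, so it suffices to treat a fixed list of $|I|$ items in uniformly random order. Condition on the placement of the items at the offsets in $U$. This fixes the functions $g_b$. The other items $x_1,\dots,x_N$ are assigned to blocks $b_1,\dots,b_N$, uniformly among the assignments that give each block $v:=w-n$ items. Equivalently, the $b_j$ are i.i.d.\ uniform on $J$, conditioned on this balance. The bounds $N!\ge2(N/e)^N$ and $v!\le e\sqrt v\,(v/e)^v$ show that balance has probability
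\[
\frac{N!}{(v!)^MM^N}\ge2(e\sqrt w)^{-M}.
\]
Removing the conditioning on balance, and applying Lemma \ref{lem:hilbert} to the sequence $(h_c(x_j))_c$ for each item, we get for either sign
\[
\E\exp\Big(\pm\lambda\sum_{j=1}^Ng_{b_j}(x_j)\Big)
\le\frac{(e\sqrt w)^M}2\prod_{j=1}^N\frac1M\sum_{b\in J}e^{\pm\lambda g_b(x_j)}
\le\frac{(e\sqrt w)^M}2\,e^{N\Lambda(\lambda)}.
\]
This bounds $\E_Q\exp(\pm\lambda N(\log K)\widetilde\Delta_U)$ for each $U$. By Jensen's inequality the same bound holds with $\widetilde\Delta$ in place of $\widetilde\Delta_U$. Adding the bounds for the two signs completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The vector $(c_t,B_t,Z_t,Z'_t)$ is a function of $Z_1,\dots,Z_t$ and of draws that are independent of them. Its law can therefore be computed as if the draws were independent of the entire stream. We use this convention here and below for all statements about the time $\tau$.

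Let $u$ be the offset of $\tau$. The pairs $(H_0,u),(H_1,U_1),\dots,(H_n,U_n)$ are exchangeable and independent of $c_\tau$. So $(B_\tau,Z'_\tau)$ is exchangeable given $c_\tau$ and the stream.

Next, apply the Donsker--Varadhan inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ with $P=P_I$ and $Q=P_I^\circ$. By Proposition \ref{prop:perm},
\[
\lambda N(\log K)\,\E|\widetilde\Delta|\le\kappa_I+M\log(e\sqrt w)+N\Lambda(\lambda)=N\big(d_I+\Lambda(\lambda)\big).
\]
Optimizing over $\lambda$ and adding $4K/M$ gives $\E|\Delta_I|\le\epsilon_I$. The total variation distance is the supremum of $\E\Delta_I$ over $(\phi_c)$, so it obeys the same bound.

As an infimum of increasing affine functions, $\Psi$ is nondecreasing and concave. The product formula for the cosine gives $\Lambda(\lambda)=-\sum_{j\text{ odd}}\log(1-\lambda^2/j^2)$, and so
\[
\frac{\pi^2\lambda^2}8\le\Lambda(\lambda)\le\frac{\pi^2\lambda^2}{8(1-\lambda)}.
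\]
The lower bound in \eqref{eq:psi} follows at once. With $x=\lambda/(1-\lambda)$, the upper bound follows from $\Psi(d)\le\inf_{x>0}(d+d/x+\pi^2x/8)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:short}}

\subsubsection{Proof of Corollary \ref{cor:freq}}

\begin{proof}
Let $\phi_c(B,(x,y))$ be the probability that $y\notin\mathcal C(B,x)$. For fixed data $(B_\tau,Z'_\tau)$ is exchangeable, so the holdout term in $\Delta_I$ lies in $[\alpha_-,\alpha_+]$. The test term is thus within $|\Delta_I|$ of this interval. Finally, the variables $\err_t-\E_*\phi_{c_t}(B_t,Z_t)$ have mean zero given $Z_1,\dots,Z_t$ and the earlier draws. They are therefore uncorrelated, with variance at most $1/4$, and their average has expected absolute value at most $1/(2\sqrt{|I|})$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:cond}}

\begin{proof}
We may assume that $n\ge2$. The two laws in Theorem \ref{thm:main} have the same marginal for $(c_\tau,B_\tau)$. Hence
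\[
\E\big|\PP(Z_\tau>\hat q\mid c_\tau,B_\tau)-\PP(Z'_\tau>\hat q\mid c_\tau,B_\tau)\big|\le\epsilon_I.
\]
Let $m$ be the probability that $Z'_\tau>\hat q$, given the stream, the anchor and the training indices. By Jensen's inequality it remains to show that $\E|m-\alpha|\le2/\sqrt n$.

Put $j:=\lfloor\alpha(n+1)\rfloor$. Exchangeability gives $\E m=j/(n+1)$. The second moment $\E m^2$ is the probability that two conditionally independent holdout points both exceed $\hat q$. Their offsets coincide with probability $1/(w-n)\le1/n$. Given that they differ, the $n+2$ scores are distinct and exchangeable, and both holdout points exceed $\hat q$ with probability $j(j+1)/((n+1)(n+2))$. Thus $\operatorname{Var}(m)\le\frac1{4(n+2)}+\frac1n$, and
\[
\E|m-\alpha|\le\sqrt{\frac5{4n}}+\frac1{n+1}\le\frac2{\sqrt n}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:risk}}

\begin{proof}
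Replacing $Z_\tau$ by $Z'_\tau$ costs at most $\epsilon_I$. Replacing the $n+1$ distinct offsets by independent ones costs at most $n(n+1)/(2w)$. The points are then i.i.d.\ from $\hat Q_{c_\tau}$, given the stream and the anchor, and the assumption on $\mathcal A$ applies. For the last claim, move the average over anchors inside the infimum. The resulting distribution over times is a mixture of translates of the uniform distribution on $I$ by at most $2K$ blocks. Each translate is within total variation $2K/M$ of the original.
\end{proof}

\subsection{Proofs for Section \ref{sec:long}}

\subsubsection{Proof of Theorem \ref{thm:long}}

\begin{proof}
Let $I$ consist of the blocks $2K+1,\dots,\lfloor T/w\rfloor$. As $L\to\infty$,
\[
\PP(\tau\notin I)+\frac{4K}M=O(L^{-2}),\qquad\log K=L-O(\log L),\qquad N\sim T,\qquad M\log(e\sqrt w)=o(T).
\]

(a) By Lemma \ref{lem:kappa}, $\kappa_I\le TD$. So $d_I\le(1+o(1))D$, uniformly over $D\ge d_0$. Since $\Psi$ is nondecreasing and concave with $\Psi(0)=0$, we get $\Psi(d_I)\le(1+o(1))\Psi(D)$. Now apply Theorem \ref{thm:main}.

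(b) Put the list in uniformly random order, so that $(Z_t)_{t\in I}$ is exchangeable. The event \eqref{eq:bad} implies $|\widetilde\Delta|>\epsilon-O(L^{-2})$. For fixed $\lambda<1$, Proposition \ref{prop:perm} and Markov's inequality bound its probability by
\[
\exp\big(-(\lambda\epsilon-o(1))\,T\log T+O(T)\big).
\]
Since $\lambda$ is arbitrary and $\log(T!)\sim T\log T$, the first claim follows.

For the converse, identify a countable subset of $\cZ$ with the nonnegative integers and fix $\epsilon'\in(\epsilon,1)$. Take the list $1,\dots,m$ with $m=\lceil\epsilon'T\rceil$, padded with zeros, and let $\phi(B,z):=\one\{z>\max B\}$. The positive entries arrive in increasing order on a fraction $1/m!=(T!)^{-\epsilon'+o(1)}$ of the orderings. On each of these, every selection rule has
\[
\E_*\phi(B,Z_\tau)\ge\frac{m-n-1}T\qquad\text{and}\qquad\E_*\phi(B,Z_{i_0})\le\frac1{n+1}.
\]
So \eqref{eq:bad} holds for large $T$. Now let $\epsilon'$ decrease to $\epsilon$.
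\end{proof}

\subsection{Proofs for Section \ref{sec:opt}}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The upper bound is Theorem \ref{thm:long}(a). For the lower bound we may pass to a subsequence and assume that $D\to D_\infty\in[d_0,\infty]$. Fix any sequence of selection rules.

The stream will contain a rotating phase and occasional time stamps. The stamps let a test function find a time that separates most of the sample from the test point. The phase indicates on which side of that time a new point lies. Both are masked, so that the selection rule cannot make use of them.

\medskip\noindent\textit{Step 1: the hidden stream.}
Let $r:=\lceil n/L\rceil$. Call $e(t):=\lceil t/r\rceil$ the epoch of time $t$, and let $m:=\lceil T/r\rceil$ be the number of epochs. Then $L\le\log m=L+O(\log L)$.

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, equipped with its uniform distribution. Fix $q\in[L^{-2},1]$ and a bounded even probability density $\rho$ on $\mathbb T$. For a frequency $\omega$, define independent variables $\xi_t:=(R_t,\Theta_t)$ as follows. The stamp $R_t$ equals $e(t)$ with probability $q$ and is $0$ otherwise. Independently, $\Theta_t:=\omega t+\nu_t$, where $\nu_t$ has density $\rho$. Let $\mu$ be the product of $(1-q)\delta_0+q\,\mathrm{Unif}[m]$ and the uniform distribution on $\mathbb T$. The divergence of $\xi_t$ from $\mu$ is
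\begin{equation}\label{eq:budget}
q\log m+\int\rho\log\rho.
\end{equation}
We will choose $q$ and $\rho$ so that this is at most $D$.

\medskip\noindent\textit{Step 2: masking.}
Regard $\xi_t$ as an element of the group $\mathbb G:=\mathbb Z_{m+1}\times\mathbb T$. Let $V_t$ be i.i.d.\ uniform on $[T^4]$. For a key $f:[T^4]\to\mathbb G$, set
\[
Z_t:=(V_t,\ \xi_t+f(V_t)),
\]
embedded in $\cZ$ by a Borel injection. For fixed $(f,\omega)$ the observations are independent, and $\xi_t$ is a function of $Z_t$. By \eqref{eq:budget} and Lemma \ref{lem:kappa}, their law belongs to $\mathcal P_T(D)$.

Now draw the values of $f$ independently and uniformly, and draw $\omega$ with density proportional to $1/\omega$ on $[1/(2TL),\,L/r]$. Let $\mathcal E$ be the event that the $V_t$ are distinct. It has probability at least $1-T^{-2}$ and is independent of $(\omega,\xi)$. Given $\mathcal E$, the observed stream is independent of $(\omega,\xi)$. Hence, given $\mathcal E$, the indices $(\tau,i_0,\dots,i_n)$ are independent of $(\omega,\xi)$, and $(i_0,\dots,i_n)$ is exchangeable.

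A supremum over $(f,\omega)$ is at least the average. So, for any test function $\phi_\omega$ with values in $[0,1]$,
\begin{equation}\label{eq:reduce}
\sup_P\delta(\mathcal R,P)\ge\E\big[\phi_\omega(\xi_{i_1},\dots,\xi_{i_n},\xi_\tau)-\phi_\omega(\xi_{i_1},\dots,\xi_{i_n},\xi_{i_0})\ \big|\ \mathcal E\big]-2T^{-2}.
\end{equation}
The last term is $o(1/L)$. We condition on $\mathcal E$ from now on.

\medskip\noindent\textit{Step 3: the latest stamp.}
Let $R^*:=\max_{1\le j\le n}R_{i_j}$. We claim that
\begin{equation}\label{eq:eta}
\eta:=\PP\big(e(i_0)\ge R^*-2\big)\le\frac{3r+1/q}{n+1}=O(1/L).
\end{equation}
Condition on the set $\{i_0,\dots,i_n\}$. For each $j\in[n+1]$, the index $i_0$ is the $j$-th largest element with probability $1/(n+1)$. In that case at least $j-3r$ training indices lie in epochs later than $e(i_0)+2$, and the event requires that none of them is stamped. The claim follows from $\sum_{j\ge1}(1-q)^{\max\{j-3r,0\}}\le3r+1/q$, together with $1/q\le L^2\le n/L$.

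\medskip\noindent\textit{Step 4: the case $D_\infty=\infty$.}
Take $\rho\equiv1$ and $q:=D/\log m$. Let the test function equal one when its last argument has a nonzero stamp that is at least $R^*$, and zero otherwise. The test point is later than every training point, so it passes with probability $q$. The holdout point passes with probability at most $q\eta$. By \eqref{eq:reduce}, the worst-case discrepancy is at least $(1-o(1))D/L$. This suffices, because $\Psi(D)\sim D$ by \eqref{eq:psi}.

\medskip\noindent\textit{Step 5: the case $D_\infty<\infty$.}
Take $q:=L^{-2}$ and any fixed $\rho$ with $\int\rho\log\rho<D_\infty$. Then \eqref{eq:budget} is eventually at most $D$. Put $x^*:=(R^*-2)r$. For large $L$ we always have $r\le\tau-x^*\le2T$. Outside the event in \eqref{eq:eta} we also have $-2T\le i_0-x^*\le-r$.

Use the test function $\one\{\sin(\Theta-\omega x^*)>0\}$, where $\Theta$ is the phase of the last argument. Given $\omega$, the indices and the stamps, its mean at time $t$ is $\frac12+\Gamma(\omega(t-x^*))$, where
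\[
\Gamma(y):=\frac12\,\E\,\sgn\sin(y+\nu_1)=\frac2\pi\sum_{j\text{ odd}}\frac{\rho_j}j\sin(jy),\qquad\rho_j:=\E\cos(j\nu_1).
\]
Here we used the Fourier series of the square wave and the evenness of $\rho$. Since $\rho$ is square integrable, $\sum_j|\rho_j|/j<\infty$. The expansion $\log|\cot(\theta/2)|=2\sum_{j\text{ odd}}\cos(j\theta)/j$, which holds in $L^2(\mathbb T)$, gives
\[
\chi:=\E\log|\cot(\nu_1/2)|=2\sum_{j\text{ odd}}\frac{\rho_j}j.
\]
For any real $s$, termwise integration gives
\[
\int_{1/(2TL)}^{L/r}\Gamma(\omega s)\,\frac{d\omega}\omega
=\sgn(s)\,\frac2\pi\sum_{j\text{ odd}}\frac{\rho_j}j\int_{j|s|/(2TL)}^{j|s|L/r}\frac{\sin y}y\,dy.
\]
The inner integrals are bounded by an absolute constant, so this expression is bounded uniformly in $s$. If $r\le|s|\le2T$, the lower limit of the $j$-th integral is at most $j/L$ and its upper limit is at least $L$, so that integral tends to $\pi/2$. By dominated convergence, the whole expression equals $\sgn(s)\chi/2+o(1)$, uniformly over such $s$.

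Apply this with $s=\tau-x^*$ and with $s=i_0-x^*$, both of which are independent of $\omega$. The expectation in \eqref{eq:reduce} is then
\[
\frac{\chi+o(1)+O(\eta)}{\log(2TL^2/r)}=\frac{\chi+o(1)}L.
\]

It remains to choose $\rho$. The beta integral $\frac2\pi\int_0^{\pi/2}\cot^\lambda x\,dx=1/\cos(\pi\lambda/2)$ shows that
\[
\rho^{(\lambda)}(\theta):=e^{-\Lambda(\lambda)}|\cot(\theta/2)|^\lambda,\qquad0<\lambda<1,
\]
is a probability density. It has $\chi=\Lambda'(\lambda)$ and $\int\rho^{(\lambda)}\log\rho^{(\lambda)}=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$. The latter is continuous in $\lambda$ and runs from $0$ to $\infty$. Given $0<D'<D_\infty$, choose $\lambda$ to make it equal to $D'$. Then
\[
\chi=\frac{D'+\Lambda(\lambda)}\lambda\ge\Psi(D').
\]
Truncating $\rho^{(\lambda)}$ at a large height and renormalizing gives a bounded even density. By dominated convergence, this changes $\chi$ and $\int\rho\log\rho$ by arbitrarily little. Letting $D'$ increase to $D_\infty$ and using the continuity of $\Psi$ completes the proof.
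\end{proof}

\subsubsection{Proof of Proposition \ref{prop:window}}

\begin{proof}
Let $k:=\lfloor\log_2T\rfloor+1$, $q:=D/(2\log T)$ and $\theta:=\sqrt{D/(2k)}$. Give each dyadic interval $A=(a2^j,(a+1)2^j]$, $0\le j<k$, a sign $\sigma_A$. The observations are independent, and $Z_t$ has $k+1$ independent components. The first is a stamp, equal to $t$ with probability $q$ and to $0$ otherwise. For each $j$ there is also a coin in $\{-1,1\}$ with mean $\theta\sigma_A$, where $A$ is the dyadic interval of length $2^j$ that contains $t$. Relative to a uniformly distributed stamp value and fair coins, the divergence of $Z_t$ is at most $q\log T+k\theta^2=D$. So the law of the stream is in $\mathcal P_T(D)$ for every choice of signs.

Since $nq\to\infty$, the training sample contains at least two stamps with probability $1-o(1)$. Take the first two in the order of the sample, and call their values $a<a'$. Given the window, these two indices and $i_0$ form a uniformly random triple of distinct times in it. Thus $a<i_0<a'$ with probability $1/3$, and in that case $i_0$ is uniform between $a$ and $a'$.

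Let $A$ be a longest dyadic interval whose integers lie strictly between $a$ and $a'$. It contains at least a quarter of the integers in that range. Hence $\PP(i_0\in A)\ge(1-o(1))/12$, whereas $\tau$ never lies in $A$.

Let the test function indicate whether the coin of its last argument at the scale of $A$ equals $\sigma_A$, and let it be zero when $A$ is undefined. Average over independent uniform signs, which are independent of the indices. When $A$ is defined, the test function has mean $(1+\theta)/2$ at a time in $A$ and mean $1/2$ at any other time. So some choice of signs gives a discrepancy of at least $(1-o(1))\theta/24$. For large $T$ this exceeds $\frac1{50}\sqrt{D/\log T}$.
\end{proof}

\end{document}
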